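# A SHORT CONSISTENCY PROOF FOR A KERNEL JUMP DETECTOR IN REGRESSION SURFACES

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short, self-contained proof is given of the consistency theorem of Qiu (2002) for jump detection by differences of one-sided kernel averages. As in the original, the design is fixed and nearly uniform, the errors are i.i.d. with finite variance, and the surface is Lipschitz off its jump curves. The conditions on the window widths and the threshold are weakened. The proof needs no truncation and no covering net. For every $\rho>0$, it locates the jumps almost surely to the order of the window length, at distance at least $\rho$ from the boundary and the singular points. The original statement cuts both the detected and the true set down to this region before taking their Hausdorff distance, and in that form it is false for some exceptional $\rho$. We prove that form under a regularity condition on $\rho$. The condition holds for almost every $\rho$, and it is necessary if the statement is to hold for all admissible designs and tuning parameters.

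*Key Words:* Edge detection; Exponential inequality; Hausdorff distance; Jump location curves; One-sided kernels; Strong consistency.

## 1 Introduction

This paper simplifies the theory of a method for locating the discontinuities of a noisy surface, such as the outlines of objects in an image. The curves along which the surface is discontinuous are called jump location curves (JLCs).

Differences of kernel averages were used for this problem by Müller and Song (1994) and Qiu (1997). For a single jump curve, Garlipp and Müller (2007) corrected the latter method and made it robust, and Bengs *et al.* (2019) constructed confidence sets. Qiu (2002) compared averages in the two coordinate directions only and estimated the JLCs by a point set; see also Kang and Qiu (2014). Henneuse (2024) gave a brief analysis that permits corners and crossings, but for a different estimator, a regular grid and Gaussian errors.

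Our subject is Theorem 3.1 of Qiu (2002). We know of no simpler proof under its assumptions than the original one, which has two stages. The first is a uniform strong law for kernel smoothers over the whole design space. It truncates the errors, passes to a net, and refers to the arguments of Cheng and Lin (1981) for the three resulting terms. The second stage splits each window along the JLC, corrects the observations on one side by the jump size, and estimates the area on the wrong side.

Both stages can be avoided. Only the $n$ design points are ever tested, and the assumed windows are so large that a bound of order $\sqrt n\log n$ on the weighted error sums is enough. Such a bound holds for any bounded weights, without using the shape of the kernels or the number of points in a window, and it takes a few lines to prove. The mean of the criterion is then written as one integral over a fixed rectangle. This integral is small away from the JLCs, and on them it tends to the jump size by dominated convergence.

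The tools are not new. Subtracting the sum of squares in an exponential moment is a device from the theory of self-normalized sums; see Bercu and Touati (2008) and Delyon (2009), and Cerf and Gorny (2014) for symmetric variables. Our inequality (A.1) is a weaker form of one used by Delyon. Rescaling followed by dominated convergence is the classical treatment of kernel means (Parzen 1962). The idea that narrow windows can detect a curve of any finite slope is Qiu's.

One correction is needed. Qiu's conclusion, (3.2) below, is asserted for every trimming constant $\rho$, and Example 4.1 shows that it can fail. We prove it for every $\rho$ for which it is true in the stated generality, which includes almost every $\rho$. For all $\rho$ we prove the same rate with distances measured to the untrimmed sets.

Section 2 recalls the detector, and Section 3 states the theorem. Section 4 treats the exceptional values of $\rho$, and Section 5 contains some remarks. The whole proof of the theorem is in Appendix A. Appendix B proves the proposition of Section 4.

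## 2 The Detection Procedure

The observations are

$$Z_i=f(s_i)+\varepsilon_i,\qquad i=1,\dots,n. \tag{2.1}$$

The design $X_n=\{s_1,\dots,s_n\}$ lies in a bounded region $\Omega\subset R^2$ and may change with $n$. The errors come from one i.i.d. sequence with mean $0$ and variance $\sigma^2\in(0,\infty)$. The union $D$ of the JLCs is closed in $\Omega$.

Let $K_1$ and $K_2$ be probability densities supported on $[-1/2,1/2]\times[-1,0]$ and $[-1/2,1/2]\times[0,1]$, each Lipschitz on its rectangle. Put $K=K_2-K_1$. For window widths $h_n$ and $p_n$, define the linear maps

$$A_1(a,b)=(h_na,\,p_nb),\qquad A_2(a,b)=(p_nb,\,h_na).$$

The two kernel differences are

$$M_n^{(k)}(s)=\frac1{nh_np_n}\sum_{i=1}^n Z_i\,K\big(A_k^{-1}(s_i-s)\big),\qquad k=1,2, \tag{2.2}$$

and the detected set is

$$\hat D_n=\big\{s\in X_n:\ \max_{k=1,2}|M_n^{(k)}(s)|\ge u_n\big\}. \tag{2.3}$$

Points whose windows may leave $\Omega$ play no part below. Qiu chooses the threshold through a significance level $\alpha_n$:

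$$u_n^2=\frac{\sigma^2\chi^2_{1,\alpha_n/2}}{nh_np_n}\int K^2. \tag{2.4}$$

Only the size of $u_n$ will matter.

## 3 Strong Consistency of the Detector

The design assumption is Qiu's.

**(A 3.1)** $\Omega$ is partitioned into cells $\Delta_i\ni s_i$, $i=1,\dots,n$. Their diameters are at most $d_n=O(n^{-1/2})$, and their areas satisfy $\max_i\big|\,n|\Delta_i|-1\big|=O(n^{-\lambda})$ for some $\lambda>0$.

A point $z\in D$ is *nonsingular* if, possibly after the axes are interchanged, the following two conditions hold:

(i) Near $z$, the set $D$ is the graph $y=\psi(x)$ of a Lipschitz function on an open interval.

(ii) The limits $f_+(z)$ and $f_-(z)$ of $f$ at $z$ from above and below this graph exist and differ.

This spells out Qiu's requirements of a single Lipschitz curve and a nonzero jump. Let $S$ be the set of the remaining, *singular*, points of $D$. For $\rho>0$ put

$$g(s)=d(s,\partial\Omega\cup S),\qquad \Omega_\rho=\{s\in\Omega:g(s)\ge\rho\},\qquad D_\rho=D\cap\Omega_\rho,$$

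where $d$ is Euclidean distance. The function $g$ is 1-Lipschitz, and $\Omega_\rho$ and $D_\rho$ are compact.

**(A 3.2)** There is an $L$ such that $|f(s)-f(t)|\le L\|s-t\|$ whenever the segment from $s$ to $t$ lies in $\Omega\setminus D$. Also, $f$ is bounded on each $\Omega_\rho$.

By compactness, boundedness on $\Omega_\rho\setminus D$ is automatic. The last clause therefore only fixes a convention for the values of $f$ on the curves, and values between the one-sided limits satisfy it.

**(A 3.3)** $h_n/p_n\to0$, $\ u_n\to0$, and $\displaystyle\ p_n+n^{-\lambda}+\frac{\log n}{\sqrt n\,h_np_n}=o(u_n)$.

**Remark 3.1** Qiu's conditions imply (A 3.3). Write $r_n=n^{-\nu}\beta_n\log n$, where $\nu>0$ and $\beta_n\to\infty$ are his auxiliary parameters. By (2.4), his two conditions on $\alpha_n$ say that $u_n\to0$ and $r_n=O(u_n)$. Together with his assumption (A 2.1) and his window condition (i), they give

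$$\frac{h_n}{p_n}\to0,\qquad u_n\to0,\qquad p_n+\frac1{n^\lambda h_np_n}+\frac1{\sqrt n\,h_n^2p_n}=o(u_n). \tag{3.1}$$

Thus $h_n\le p_n\le u_n\le1$ for large $n$, and $n^{-\lambda}=o(u_n)$. The quantity $q_n=\sqrt n\,h_np_nu_n$ eventually satisfies both $q_n\ge1/h_n$ and $q_n\ge\sqrt n\,h_n^3$. Hence $q_n^4\ge\sqrt n$, so $(\log n)/q_n\to0$, which gives (A 3.3). His window conditions (ii) and (iii) are not needed, nor is any moment beyond the second.

Let $d_H$ be the Hausdorff distance, with $d_H(\emptyset,\emptyset)=0$ and $d_H(\emptyset,G)=\infty$ for $G\neq\emptyset$. Call $\rho$ *regular* if $D_\rho$ is empty or if both of the following hold:

**(R1)** For some $C$, $\ d(s,D_\rho)\le C\,d(s,D)$ for all $s\in\Omega_\rho$.

**(R2)** $\sup_{z\in D_\rho}d(z,X_n\cap\Omega_\rho)=o(p_n)$.

**Theorem 3.1** *In the setting of Section 2, assume (A 3.1)–(A 3.3). With probability one, the following statements hold for every $\rho>0$.*

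*(a) Let $e_n=o(p_n)$. For all large $n$ and all $s\in X_n\cap\Omega_\rho$,*

$$d(s,D)\le e_n\ \Longrightarrow\ s\in\hat D_n\ \Longrightarrow\ d(s,D)\le2p_n.$$

*(b) For all large $n$, every point of $\hat D_n\cap\Omega_\rho$ is within $2p_n$ of $D$, and every point of $D_\rho$ is within $d_n$ of $\hat D_n$.*

*(c) If $\rho$ is regular, then*

$$d_H\big(\hat D_n\cap\Omega_\rho,\ D\cap\Omega_\rho\big)=O(p_n). \tag{3.2}$$

The proof is in Appendix A.

**Remark 3.2** For $0<\tau<1/4$, (A 3.3) allows $p_n=n^{-1/4+\tau}$, $h_n=n^{-1/4+\tau/2}$ and $u_n=1/\log n$. By contrast, (3.1) forces $n^{1/6}p_n\to\infty$. The shorter proof therefore also gives a faster rate.

## 4 The Trimming Constant

Regularity does not appear in Qiu's statement, but his proof relies on it. Its final display bounds the distance between $D\cap\Omega_\rho$ and a trimmed tube around $D$, which needs (R1). Its inclusion (B.8) treats the points of $D_\rho$ as design points, and (R2) is what replaces this. The next example shows that (3.2) can fail without regularity.

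**Example 4.1** Let $\Omega=[0,1]^2$, and let $f$ be the indicator of the region above the parabola $y=1/4-(x-1/2)^2/2$. Take $\rho=1/4$. Then $\Omega_\rho=[1/4,3/4]^2$, and $D_\rho$ is the single point $(1/2,1/4)$.

Take any design and tuning parameters satisfying (A 3.1) and (A 3.3). Let $s$ be the design point of the cell containing $(1/2+p_n^{2/3},\,1/4+d_n)$. For large $n$ we have $s\in\Omega_\rho$ and

$$d(s,D)\le p_n^{4/3}/2+2d_n=o(p_n),$$

so $s$ is detected, by Theorem 3.1(a). But $d(s,D_\rho)\ge p_n^{2/3}-d_n$. Hence the left side of (3.2), divided by $p_n$, tends to infinity almost surely.

Such values of $\rho$ are rare, and regularity is exactly the condition needed to exclude them.

**Proposition 4.1** *Let $f$ satisfy (A 3.2), and let $\Omega$ admit designs satisfying (A 3.1).*

*(a) Lebesgue-almost every $\rho>0$ is regular, simultaneously for all designs and tuning parameters satisfying (A 3.1) and (A 3.3).*

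*(b) Fix $\rho$, the kernels and the error distribution. Suppose that (3.2) holds almost surely for all designs and tuning parameters allowed by Qiu's theorem. Then $\rho$ is regular for all of them.*

Thus, for a given surface and a given $\rho$, Qiu's assertion is true if and only if it is covered by Theorem 3.1(c).

## 5 Concluding Remarks

The stochastic part of Qiu's theorem reduces to a bound for $4n$ weighted sums of the errors. The deterministic part reduces to one integral formula. The only limit theorems used are the Borel–Cantelli lemma, the strong law of large numbers and dominated convergence.

The noise bound is deliberately crude, and we do not claim that the rate in Remark 3.2 is optimal. Under Gaussian errors and his geometric assumptions, Henneuse (2024) obtains the rate $(\log n/n)^{1/2}$ with a histogram method. Like the original theorem, ours says nothing about detection at the singular points or on the boundary.

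## Appendix

## A Proof of Theorem 3.1

Write $h=h_n$ and $p=p_n$, and take $n$ large. By (A 3.1) and (A 3.3), $h\le p\to0$ and $\delta_n:=d_n/h=o(u_n)$. In particular, $d_n=o(p)$.

**Step 1 (the noise).** For every real $x$,

$$e^{x-x^2/2}\le1+x+x^2/2. \tag{A.1}$$

For $x\ge0$ this follows from $x-x^2/2\le\log(1+x)$, and for $x\le0$ from $e^x\le1+x+x^2/2$.

Let $w_1,\dots,w_n\in[-1,1]$ be constants, and put $\xi_i=w_i\varepsilon_i/\sqrt n$. By independence and (A.1),

$$E\exp\sum_{i=1}^n(\xi_i-\xi_i^2/2)\le\Big(1+\frac{\sigma^2}{2n}\Big)^n\le e^{\sigma^2/2}.$$

By Markov's inequality, with probability at least $1-e^{\sigma^2/2}n^{-3}$,

$$\frac1{\sqrt n}\sum_{i=1}^n w_i\varepsilon_i\le3\log n+\frac1{2n}\sum_{i=1}^n\varepsilon_i^2. \tag{A.2}$$

Apply this to the $4n$ weight vectors $w_i=\pm K(A_k^{-1}(s_i-s))/\sup|K|$, with $s\in X_n$ and $k=1,2$. By the Borel–Cantelli lemma, almost surely (A.2) holds for all of them once $n$ is large. Its last term converges almost surely, by the strong law. Therefore

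$$\max_{s\in X_n,\ k=1,2}\big|M_n^{(k)}(s)-EM_n^{(k)}(s)\big|=O\Big(\frac{\log n}{\sqrt n\,hp}\Big)=o(u_n),\quad a.s. \tag{A.3}$$

Fix an outcome for which (A.3) holds, and fix $\rho>0$. The rest of the proof is deterministic.

**Step 2 (the mean).** Let $\pi_n$ map each cell $\Delta_i$ to its design point $s_i$. For $s\in\Omega_\rho$ and $v$ in the rectangle $B=[-1,1]\times[-2,2]$, put

$$t=\pi_n(s+A_kv),\qquad v'=A_k^{-1}(t-s).$$

Then $\|v'-v\|\le\delta_n$. Also $t\in\Omega_{\rho/2}$, where $f$ is bounded.

Since $\delta_n\le1/2$, every cell whose design point has nonzero weight in (2.2) lies inside $s+A_kB$. Such a cell $\Delta_i$ corresponds to a set of $v$ of area $|\Delta_i|/(hp)$. Hence

$$EM_n^{(k)}(s)=\int_B\frac{K(v')f(t)}{n|\Delta(v)|}\,dv,$$

where $\Delta(v)$ is the cell containing $s+A_kv$.

The denominator is $1+O(n^{-\lambda})$. The kernel $K$ is bounded, and $K(v')-K(v)=O(\delta_n)$ unless $v$ is within $\delta_n$ of an edge of one of the two kernel rectangles. Those $v$ form a set of area $O(\delta_n)$. Replacing the denominator by $1$ and $K(v')$ by $K(v)$ therefore costs $O(n^{-\lambda}+\delta_n)=o(u_n)$. With (A.3), this gives

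$$M_n^{(k)}(s)=\int K(v)\,f\big(\pi_n(s+A_kv)\big)\,dv+o(u_n), \tag{A.4}$$

uniformly over $s\in X_n\cap\Omega_\rho$ and $k=1,2$.

**Step 3 (part (a)).** Suppose that $d(s,D)>2p$. For $v$ in the support of $K$, the point $t=\pi_n(s+A_kv)$ is within $h/2+p+d_n\le2p$ of $s$. Thus $|f(t)-f(s)|\le2Lp$. Since $\int K=0$ and $\int|K|=2$, the integral in (A.4) is at most $4Lp=o(u_n)$ in absolute value. So for large $n$ no such $s$ is detected. This is the second implication.

Suppose that the first implication fails for infinitely many $n$. Along a subsequence there are then undetected points $s^{(n)}\in X_n\cap\Omega_\rho$ and points $z_n\in D$ with $\|s^{(n)}-z_n\|=o(p)$. By compactness we may assume that both converge to some $z\in D_\rho$, which is nonsingular. Let $D$ be the Lipschitz graph $y=\psi(x)$ near $z$, and take $k=1$. (If the axes are interchanged, take $k=2$.)

Fix $v=(a,b)$ and write $(x_n,y_n)=\pi_n(s^{(n)}+A_1v)$. Since $h$ and $d_n$ are $o(p)$,

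$$(x_n,y_n)=z_n+(0,pb)+o(p).$$

Because $z_n$ is on the graph and $\psi$ is Lipschitz, it follows that $y_n-\psi(x_n)=pb+o(p)$. So $(x_n,y_n)$ tends to $z$ from above the graph if $b>0$, and from below if $b<0$. Dominated convergence in (A.4) gives

$$M_n^{(1)}(s^{(n)})\ \longrightarrow\ f_+(z)\int K_2-f_-(z)\int K_1=f_+(z)-f_-(z)\ne0.$$

Since $u_n\to0$, the point $s^{(n)}$ is eventually detected, a contradiction.

**Step 4 (parts (b) and (c)).** The first claim of (b) is contained in (a). For the second, let $z\in D_\rho$. The design point $\pi_n(z)$ is within $d_n$ of $z$ and lies in $\Omega_{\rho/2}$. It is detected, by (a) applied with $\rho/2$ and $e_n=d_n$.

For (c), if $D_\rho$ is empty, then $\Omega_\rho$ is at a positive distance from $D$, and (a) shows that $\hat D_n\cap\Omega_\rho$ is eventually empty. Otherwise, (a) and (R1) put every point of $\hat D_n\cap\Omega_\rho$ within $2Cp$ of $D_\rho$. Conversely, let $e_n$ be the supremum in (R2). Every point of $D_\rho$ is within $e_n$ of a point of $X_n\cap\Omega_\rho$, and that point is detected, by (a). This proves (3.2). ∎

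## B Proof of Proposition 4.1

**Part (a).** We use the following consequence of the area formula (Evans and Gariepy 1992, Section 3.3). If $\phi$ is Lipschitz on an interval and $E$ is measurable, then $\phi(E)$ has outer measure at most $\int_E|\phi'|$. In particular, the points where $\phi'$ vanishes or does not exist have a null image.

Cover $\{z\in D:g(z)>0\}$ by countably many relatively open Lipschitz graphs $\gamma_j$, each parametrized by its free coordinate. For almost every $\rho$, each $g\circ\gamma_j$ has a nonzero derivative wherever it equals $\rho$. Fix such a $\rho$ with $D_\rho\ne\emptyset$.

The set $\{z\in D:g(z)=\rho\}$ is compact and discrete, hence finite. Near each of its points $\gamma_j(x_0)$, the function $g(\gamma_j(x))-\rho$ changes sign at $x_0$ and has absolute value at least $c|x-x_0|$, for some $c>0$. We claim that, for some $C$ and all small $\delta>0$,

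$$\text{each } z\in D \text{ with } g(z)\ge\rho-\delta \text{ is within } C\delta \text{ of some } z'\in D \text{ with } g(z')\ge\rho+\delta. \tag{B.1}$$

If $g(z)\ge\rho+\delta$, take $z'=z$. Otherwise $|g(z)-\rho|\le\delta$, and by compactness $z$ lies in one of these finitely many neighborhoods. Then $z=\gamma_j(x)$ with $|x-x_0|\le\delta/c$, and one of the two points $\gamma_j(x_0\pm\delta/c)$ serves as $z'$.

Let $s\in\Omega_\rho$. If $\delta=d(s,D)$ is small and positive, apply (B.1) to a point of $D$ nearest to $s$. This gives $d(s,D_\rho)\le(C+1)\delta$. The case $\delta=0$ is trivial, and larger $\delta$ are covered by the boundedness of $\Omega$. So (R1) holds.

For $z\in D_\rho$, apply (B.1) with $\delta=d_n$. The design point $\pi_n(z')$ lies in $\Omega_\rho$ and is within $(C+1)d_n=o(p_n)$ of $z$. So (R2) holds.

**Part (b).** We first check that (3.1) implies Qiu's conditions, so that it describes exactly his tuning parameters. Take $\nu=1/2$ and $\beta_n=\sqrt n\,u_n/\log n$, so that $r_n=u_n$. By (3.1), $u_n^4\ge n^{-1/2}$ eventually, and so $\beta_n\to\infty$. His window condition (i) is contained in (3.1). The expressions in his conditions (ii) and (iii) are at most $(\log n)/q_n$ and $1/q_n$, which tend to $0$ by Remark 3.1. Finally, $nh_np_nu_n^2\to\infty$, so $u_n$ has the form (2.4) for large $n$.

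Assume $D_\rho\ne\emptyset$, since otherwise there is nothing to prove. Take any admissible design and tuning parameters, and let $\eta_n\to0$ be the ratio of the sum in (3.1) to $u_n$. Multiplying $h_n$ and $p_n$ by $\eta_n^{1/4}$, with $u_n$ unchanged, preserves (3.1). The supremum in (R2) is nonrandom and is at most the Hausdorff distance in (3.2). Applying (3.2) with the smaller windows shows that it is $O(\eta_n^{1/4}p_n)=o(p_n)$. So (R2) holds.

Suppose that (R1) fails. Then there are $t_m\in\Omega_\rho$ such that $a_m=d(t_m,D)>0$ and $c_m=d(t_m,D_\rho)$ satisfy $c_m/a_m\to\infty$. Since $c_m$ is bounded, $a_mc_m\to0$.

Take $p_n=n^{-\theta}$, $h_n=n^{-2\theta}$ and $u_n=1/\log n$, with $0<\theta<\min(\lambda/3,1/10)$. These satisfy (3.1). After passing to a subsequence, choose increasing $n_m$ with $p_{n_m}\sim\sqrt{a_mc_m}$. In the design of size $n_m$, move the design point of the cell containing $t_m$ to $t_m$. This preserves (A 3.1).

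Since $a_m=o(p_{n_m})$, Theorem 3.1(a) shows that almost surely $t_m\in\hat D_{n_m}$ for all large $m$. But $c_m/p_{n_m}\to\infty$, which contradicts (3.2). ∎
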